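# The exact phase transition of the semidefinite relaxation for sparse principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the limiting value of the standard semidefinite relaxation of the $k$-sparse largest eigenvalue on a $p\times p$ Wishart matrix, in the critical regime where $k$ is of order $\sqrt p$. The limit is given by three scalar equations that couple a Gaussian variable with a free convolution. It is also the location of an all-or-nothing transition in the spiked covariance model. Below it, a flat sparse component leaves the limiting value unchanged and receives vanishing weight in the solution. Above it, every sparse component is detected, and for a flat component the penalized relaxation has a rank-one solution with the correct signed support. The proof rests on a calculus for alternating entrywise and spectral maps, and on a Poincaré argument that turns a dual certificate with small Frobenius error into an exact one.

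*Key words:* high-dimensional detection, sparse principal component analysis, semidefinite relaxation, phase transition, free probability.

## 1. Introduction

For ordinary principal component analysis, the strength at which a spike becomes visible is known exactly. With $n$ observations in dimension $p$ and covariance $I+\theta vv^\top$, the largest sample eigenvalue leaves the bulk at $\theta=\sqrt{p/n}$ [Baik, Ben Arous and Péché (2005), Baik and Silverstein (2006)]. When $v$ has only $k$ nonzero entries, the standard convex substitute for this eigenvalue is the semidefinite program (SDP) of d'Aspremont et al. (2007). Where is its transition?

Berthet and Rigollet (2013) showed that the SDP detects $\theta$ of order $k\sqrt{\log p/n}$. They reduced the question of doing better to the size of the SDP under the null hypothesis, and used the planted clique conjecture to argue that the power of $k$ is right. Their simulations of a dual upper bound at $k=\lfloor\sqrt p\rfloor$ display a sharp transition. Amini and Wainwright (2009) had proved support recovery under the assumption that the solution has rank one.

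Later work located the order of magnitude. For $n$ proportional to $p$, Krauthgamer, Nadler and Vilenchik (2015) showed that the SDP can fail once $k$ is of order $\sqrt p$. Deshpande and Montanari (2016) and d'Orsi et al. (2020) showed that covariance thresholding and the SDP, respectively, succeed when $k$ is a small multiple of $\sqrt p$. Ma and Wigderson (2015) and Potechin and Rajendran (2020) gave lower bounds for stronger relaxations, and worst-case guarantees are studied by Chan, Papailiopoulos and Rubinstein (2016) and Cifuentes and Li (2026). To our knowledge, neither the limit of the SDP in the critical regime nor its existence has been established.

We determine this limit and prove that it is the critical signal strength. Exact limits are known for some random SDPs that asymptotically coincide with an eigenvalue bound, as in Montanari and Sen (2016). Here the entrywise and semidefinite constraints both matter at leading order, and the soft-thresholding certificate of earlier work is not optimal.

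The proof has two parts. First, we show that matrices built from the data by entrywise and spectral operations split into two orthogonal components. One has Gaussian entries, and the other is semicircular and free from the data. Alternating between them yields primal and dual solutions, up to a small error in Frobenius norm. Such an error could still hide a few large eigenvalues, which would ruin the dual solution. The second part removes them.

Several ingredients have precedents. One entrywise step is the kernel matrix theorem of Cheng and Singer (2013); see also Fan and Montanari (2019). Our diagrams are relatives of graph matrices [Ahn, Medarametla and Potechin (2020)] and traffics [Male (2020)], and their use for an iteration is in the spirit of Jones and Pesenti (2025). The iteration is modeled on orthogonal and vector approximate message passing [Ma and Ping (2017), Rangan, Schniter and Fletcher (2019)]. For the Lovász theta function of a random graph, Feige and Grinberg (2025) use free convolution heuristically. We also recall recent work of Potechin and Xu on that function by graph matrices, which we could not consult and do not use.

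Section 2 states the results. Sections 3 and 4 contain the two parts just described. Sections 5 and 6 treat the null and the alternative, and Section 7 evaluates the threshold.

**Notation.** For a matrix $A$, we write $|A|_1$, $|A|_2$, $|A|_\infty$ for the entrywise norms, $\|A\|$ for the operator norm, $A_i$ for the $i$th row and $A_S$ for a principal submatrix. We put $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The soft threshold is $\mathrm{st}_t(x)=\operatorname{sign}(x)(|x|-t)_+$, and $\mathrm{cl}_t(x)=x-\mathrm{st}_t(x)$. Both act entrywise on matrices. The letter $N$ denotes a standard normal variable.

## 2. Statement of the problem and results

We observe $n$ independent vectors with law $\mathcal N(0,I_p)$ under $H_0$ and $\mathcal N(0,I_p+\theta vv^\top)$ under $H_1$, where $v$ is a $k$-sparse unit vector. We call $v$ *flat* if its nonzero entries equal $\pm k^{-1/2}$. With $\hat\Sigma$ the empirical covariance matrix, the relaxation is
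$$\mathsf{SDP}_k(\hat\Sigma)=\max\{\langle\hat\Sigma,Z\rangle:\ Z\succeq0,\ \operatorname{Tr}Z=1,\ |Z|_1\le k\}.$$
Throughout, $p\to\infty$ and
$$p/n\to\gamma\in[0,\infty),\qquad k/\sqrt p\to\kappa\in(0,\infty),\qquad \theta\sqrt{n/p}\to\lambda\in[0,\infty).$$
Put $W=\sqrt n(\hat\Sigma-I)$ and
$$T=\sqrt{n/p}\,\big(\mathsf{SDP}_k(\hat\Sigma)-1\big)=p^{-1/2}\max_Z\langle W,Z\rangle .$$

### 2.1. The critical level

For $t\ge0$, define
$$\alpha=\mathbf P(|N|>t),\quad e_1=\mathbb E|\mathrm{st}_t(N)|,\quad e_2=\mathbb E\,\mathrm{st}_t(N)^2,\quad \nu=\sqrt{e_2-\alpha^2}.$$
Integration by parts gives $\alpha=\mathbb E[N\,\mathrm{st}_t(N)]=e_2+te_1$.

Let $\mu_0$ be the limiting spectral law of $W/\sqrt p$ under $H_0$. It is the standardized Marchenko–Pastur law of ratio $\gamma$, and the semicircle law if $\gamma=0$. For $b\in(0,1]$, put $a=\sqrt{1-b^2}$. Let $\mu_b$ be the law of $aw+bs$, where $w\sim\mu_0$ and $s$ is a standard semicircular variable free from $w$. For $\tau\in\mathbf R$, put $f(x)=(x-\tau)_+$ and
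$$m=\int f\,d\mu_b,\qquad \sigma^2=\int f^2d\mu_b-m^2,\qquad \chi=\iint\frac{f(x)-f(y)}{x-y}\,d\mu_b(x)\,d\mu_b(y).$$

By Lemma A.1, the system
$$\alpha+\chi=1,\qquad \frac{\alpha^2}{e_2}+\frac{b^2\chi^2}{\sigma^2}=1,\qquad \frac{\sigma e_1}{m\sqrt{e_2}}=\kappa \tag{2.1}$$
has a solution $(t,b,\tau)$ with $t>0$, $0<b<1$ and $m>0$. Fix one, and set
$$c=\frac{\sigma}{\sqrt{e_2}},\qquad z=\frac{c\alpha t}{a\chi},\qquad \zeta=\frac{\tau+m}{a},\qquad V=V_\gamma(\kappa)=\zeta+\kappa z. \tag{2.2}$$
Both $z$ and $\zeta$ are positive, the latter because $\tau+m=\int(\tau-x)_+d\mu_b$ and $\chi<1$. Theorem 2.1 implies that $V$ does not depend on the solution chosen.

### 2.2. Main results

**Theorem 2.1.** *All limits below are in probability.*

1. *Under $H_0$, $T\to V$.*
2. *Under $H_1$ with $v$ flat, $T\to\max(V,\lambda)$. Every maximizer $\hat Z$ satisfies $v^\top\hat Zv\to0$ if $\lambda<V$, and $v^\top\hat Zv\to1$ if $\lambda>V$.*
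3. *If $V<u<\lambda$, both error probabilities of the test $\mathbf 1\{T>u\}$ tend to zero, uniformly over all $k$-sparse unit vectors $v$.*

The same level governs the penalized program studied by Amini and Wainwright,
$$\max\{\langle\hat\Sigma,Z\rangle-\rho|Z|_1:\ Z\succeq0,\ \operatorname{Tr}Z=1\}. \tag{2.3}$$

**Theorem 2.2.** *Assume $H_1$ with $v$ flat.*

1. *Let $\lambda>V$ and $\rho=z'/\sqrt n$, where $z<z'<(\lambda-\zeta)/\kappa$. With probability tending to one, (2.3) has a unique solution $xx^\top$, and $x$ has the signed support of $v$. Moreover, $|x-v|_2\to0$ in probability.*
2. *Let $\lambda<V$. There is $\varepsilon>0$ such that, with probability tending to one, every solution $Z$ of (2.3), for every $\rho\ge0$, has $v^\top Zv\le1-\varepsilon$.*

## 3. Entrywise and spectral functions of a Wishart matrix

In Sections 3–5, $X$ is an $n\times p$ standard Gaussian matrix and $\hat\Sigma=X^\top X/n$.

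### 3.1. Diagrams

A *diagram* $D$ is a finite bipartite multigraph whose vertices are *variables* and *samples*. Two variables are distinguished as the left and right *terminals*. The other vertices are *inner*, and none of them is isolated. Put $N_u=p$ for a variable $u$ and $N_u=n$ for a sample. Define a $p\times p$ matrix by
$$H_D(i,j)=\prod_{u\text{ inner}}N_u^{-1/2}\ \sum_\phi\ :\!\prod_{\{x,u\}\text{ edge}}X_{\phi(x)\phi(u)}\!:\ .$$
Here $\phi$ runs over all maps, injective or not, that send samples to $[n]$, variables to $[p]$, and the terminals to $i,j$. The colons denote the Wick product.

We use three standard facts [Janson (1997), Chapters 3 and 5]. A nonempty Wick product is centered. The product of two Wick products is a sum over partial matchings between their factors, in which matched pairs are replaced by their covariances and the other factors form one Wick product. Finally, all $L^q$ norms, $1\le q<\infty$, are equivalent on Gaussian polynomials of bounded degree.

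For diagrams, matching two edges identifies their endpoints. Only complete matchings contribute to $\mathbb E H_D(i,j)H_{D'}(i,j)$. Each contributes at most one, since every inner vertex is identified with another vertex. For $i\ne j$, the contribution tends to zero unless the matching is an isomorphism fixing the terminals. Thus all entries of $H_D$ have bounded moments, and
$$p^{-2}\,\mathbb E\langle H_D,H_{D'}\rangle\to\langle D,D'\rangle:=\#\{\text{isomorphisms }D\to D'\}. \tag{3.1}$$

The *series* composition $DD'$ glues the right terminal of $D$ to the left terminal of $D'$, creating an inner vertex called a *junction*. The *parallel* composition $D\parallel D'$ glues left to left and right to right. Exchanging the terminals gives $D^\top$. Let $L$ be the path that joins the terminals through one sample, so that $H_L=W$. Define recursively:

- a *letter* is $L$ or a block;
- a *word* is a series composition of letters;
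- a *chain* is $L$ or a word with at least two letters;
- a *block* is a parallel composition of at least two chains.

By induction, the inner vertices of a chain form a connected graph adjacent to both terminals. The inner variables that separate the terminals of a word are exactly its junctions. Hence isomorphisms of words act letter by letter.

Add an empty word $\Omega$ of norm one, orthogonal to the others, with $H_\Omega=\sqrt p\,I$. Then (3.1) still holds. The completed span of the words is the full Fock space $\mathcal F$ over the completed span of the letters, and
$$\mathcal F=\mathbf R\Omega\oplus\mathcal G\oplus\mathcal B,$$
where $\mathcal G$ is spanned by the chains and $\mathcal B$ by the blocks. We extend $H_x$ linearly to *finite* vectors $x$, that is, finite combinations of words.

### 3.2. Two product formulas

Glue $D$ and $D'$ in series or in parallel, and take a partial matching between their edges. Identify the endpoints of matched edges, which partitions the vertices into classes, and delete these edges. A vertex is *touched* if some of its edges are matched, and *exhausted* if all are. A class is *bare* if it contains no terminal and all its vertices are exhausted.

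The matching contributes $H_{D''}\prod_KN_K^{\omega(K)}$, where $D''$ is the quotient without its bare classes, $N_K\in\{p,n\}$ is determined by the type of $K$, and, for a class with $h$ inner vertices,
$$\omega(K)=\begin{cases}-h/2&\text{if $K$ contains a terminal,}\\ 1-h/2&\text{if $K$ is bare,}\\ (1-h)/2&\text{otherwise.}\end{cases} \tag{3.2}$$
If the two terminals fall in one class, there is also a factor $\mathbf 1\{i=j\}$. Classes of samples have $\omega\le0$. Since $p=O(n)$, the weight is $O(p^{\sum\omega})$.

**Lemma 3.1.** *For chains $D,D_1,\dots,D_q$, the $(1,2)$ entries satisfy*
$$H_DH_{D_1\parallel\cdots\parallel D_q}=H_{D\parallel D_1\parallel\cdots\parallel D_q}+\sum_{l=1}^q\langle D,D_l\rangle H_{\parallel_{l'\neq l}D_{l'}}+O_{L^2}(p^{-1/2}),$$
*where the empty parallel composition has entry $1$.*

*Proof.* A touched inner vertex is identified with a vertex of the other diagram, so all exponents are nonpositive. In a term of order one, every touched inner vertex lies in a bare class of size two, and is therefore exhausted. The inner vertices of a chain are connected. Hence the matching is either empty or an isomorphism of $D$ onto one $D_l$. ∎

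Let $\ell(D)$ be the operator on $\mathcal F$ that prepends the letter $D$. Define
$$\mathsf s(D)=\ell(D)+\ell(D^\top)^*\ \text{ for a block }D,\qquad \mathsf s(L)=\ell(L)+\ell(L)^*+\sqrt\gamma\,\ell(L)\ell(L)^*,$$
and extend $\mathsf s$ linearly.

**Lemma 3.2.** *For a letter $D$ and a word $D'$,*
$$\mathbb E\,\big|p^{-1/2}H_DH_{D'}-H_{\mathsf s(D)D'}\big|_2^2=o(p^2),$$
*where the product is now the matrix product.*

*Proof.* The case $D'=\Omega$ is immediate. Otherwise, let $o$ be the new junction, and denote the outer terminals by $i,j$. The letter $D$ consists of parallel chains, which we call branches. There is one branch if $D=L$, and there are at least two otherwise. Connectivity gives:

$(*)$ If a branch has a matched edge and all its touched inner vertices are exhausted, then all its edges are matched.

The only class that can have a positive exponent is $\{o\}$, with exponent $1/2$ if it is bare. A term is negligible unless $\sum\omega\ge0$. If $i,j$ share a class, the term is diagonal and is negligible unless $\sum\omega=1/2$. The empty matching gives $H_{DD'}$. Consider any other nonnegligible term.

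If $\{o\}$ is not a bare class, all exponents vanish and $i,j$ are in different classes. By $(*)$, some branch is wholly matched. The class of $i$ then contains an inner vertex, which is a contradiction. So $\{o\}$ is bare and every branch has a matched edge. At most one other class has a nonzero exponent, necessarily $-1/2$. Call that class defective. Every touched inner vertex outside it is exhausted.

*Suppose that $i$ is untouched.* By $(*)$, each branch has a touched inner vertex that is not exhausted. All these vertices lie in the defective class. This class is not bare, so by (3.2) it contains only one inner vertex of $D$. Hence $D=L$. Since $\{o\}$ is bare, $D'$ has just one edge at $o$ and so begins with $L$. The matching pairs the two edges at $o$, and the term is $\sqrt{p/n}\,H_{D'}$.

*Suppose that $i$ is touched.* Its class is $\{i,d\}$, with $d$ a variable of $D'$. Either $d=j$ and there is no defective class, or this class is the defective one. By $(*)$, all edges of $D$ are matched. The matching is then an isomorphism from $D^\top$ onto a subgraph of $D'$ whose vertices other than $d$ are exhausted and different from $j$. These vertices form the connected component of $o$ in $D'-d$. Thus $d$ is $j$ or a junction, and the subgraph is an initial segment of $D'=D_1'\cdots D_q'$. Being a letter, it is $D_1'$. These terms sum to $\langle D^\top,D_1'\rangle H_{D_2'\cdots D_q'}$.

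The three contributions are those of $\mathsf s(D)D'$. ∎

### 3.3. Functional calculus

For a sequence $A$ of random matrices, consider the seminorm
$$[A]=\limsup_p\ p^{-1}(\mathbb E|A|_2^2)^{1/2}.$$
We say that $A$ *represents* $x\in\mathcal F$ if $[A-H_{x'}]\to0$ as the finite vector $x'$ tends to $x$. By (3.1), if $A,B$ represent $x,y$, then $p^{-2}\mathbb E\langle A,B\rangle\to\langle x,y\rangle$. The sequences that represent vectors of a given closed subspace form a closed set for $[\,\cdot\,]$.

**Proposition 3.1.** *Let $A,A'$ represent unit vectors $g,g'\in\mathcal G$.*

1. *For a uniformly random index $(i,j)$, the pair $(A_{ij},A'_{ij})$ converges in law, with second moments, to a standard Gaussian pair of correlation $\langle g,g'\rangle$.*
2. *The sequence $\mathrm{st}_t(A)-\alpha A$ represents a vector of $\mathcal B$ of norm $\nu$.*

*Proof.* Suppose first that $g$ is finite and $A=H_g$. Lemma 3.1 is the recursion for the Hermite polynomials. By induction and the equivalence of norms,
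$$\mathrm{He}_q(H_g(1,2))-H_{g^{\parallel q}}(1,2)\to0\quad\text{in }L^2 .$$
The second term is centered for $q\ge1$, so the moments of $H_g(1,2)$ converge to those of $N$. Applying this to linear combinations gives the first claim. Diagonal entries are negligible.

The Hermite expansion of $\mathrm{st}_t(x)-\alpha x$ has no term of degree zero or one, and $g^{\parallel q}\in\mathcal B$ for $q\ge2$. Truncating the expansion gives the second claim. The general case follows by approximation, since $\mathrm{st}_t$ is Lipschitz. ∎

**Proposition 3.2.** *Let $R$ be symmetric and represent $aL+bs$, where $s\in\mathcal B$ is a unit vector and $b>0$. Put $r=a\,\mathsf s(L)+b\,\mathsf s(s)$. For every Lipschitz function $\psi$, applied spectrally, $\sqrt p\,\psi(R/\sqrt p)$ represents $\psi(r)\Omega$. The law of $r$ in the state $\Omega$ is $\mu_b$. For $f(x)=(x-\tau)_+$,*
$$f(r)\Omega=m\Omega+b\chi s+g,\qquad g\in\mathcal G,\quad \|g\|^2=\sigma^2-b^2\chi^2. \tag{3.3}$$

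*Proof.* Symmetry gives $s=s^\top$, so $r$ is bounded and self-adjoint. Lipschitz spectral maps are Lipschitz in Frobenius norm. For the first claim, we may therefore assume that $s$ is finite and $R=H_{aL+bs}$.

Fix a nonreal $u$, and choose a finite complex vector $x$ within $\varepsilon$ of $(r-u)^{-1}\Omega$. By Lemma 3.2, $(R/\sqrt p-u)H_x$ represents a vector within $O(\varepsilon)$ of $\Omega$. Multiply by $(R/\sqrt p-u)^{-1}$, whose norm is at most $1/|\operatorname{Im}u|$. This proves the claim for $\psi(y)=(y-u)^{-1}$. Uniform approximation extends it to continuous functions vanishing at infinity, and it is trivial for affine functions.

Now let $\varphi$ be a continuous cutoff equal to one on the spectrum of $r$. The functions $1-\varphi$ and $y(1-\varphi)$ both lead to the zero vector. A multiple of the sum of their absolute values dominates $|\psi(1-\varphi)|$. Hence the claim holds for every Lipschitz $\psi$.

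The same argument with $R=W$ shows that $\mathsf s(L)$ has law $\mu_0$. In the Fock space model, $\mathsf s(s)$ is standard semicircular, and it is free from $\mathsf s(L)$ because $s\perp L$ [Voiculescu, Dykema and Nica (1992)]. So $r$ has law $\mu_b$.

The vector $f(r)\Omega$ lies in the Fock space over $L$ and $s$, so its component in $\mathcal B$ is a multiple of $s$. For a polynomial $\psi$, free integration by parts reads
$$\langle\psi(r)\Omega,s\rangle=b\iint\frac{\psi(x)-\psi(y)}{x-y}\,d\mu_b\,d\mu_b .$$
The law $\mu_b$ has no atoms [Biane (1997)]. Approximating $f$ by polynomials with bounded derivative therefore gives $\langle f(r)\Omega,s\rangle=b\chi$. The norm of $g$ follows from $\|f(r)\Omega\|^2=m^2+\sigma^2$. ∎

## 4. From Frobenius error to a certificate

We call a random symmetric matrix *invariant* if its law is unchanged under conjugation by signed permutation matrices.

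**Proposition 4.1.** *Let $E=E(X)$ be invariant and Lipschitz in Frobenius norm, with a constant independent of $p$. If $\mathbb E|E|_2^2=o(p^2)$, then $E=U+M$, where $U,M$ are symmetric, $|U|_\infty=o(1)$ and $\mathbb E\|M\|=o(\sqrt p)$.*

The idea is that thresholding the eigenvalues leaves a matrix of low rank, and thresholding the entries leaves a sparse one. Their composition responds to very few directions of the input, and so has very small variance.

*Proof.* Rescale so that the Lipschitz constant is one. For a symmetric $A$ and $\varepsilon>0$, obtain $\tilde A$ by soft-thresholding the eigenvalues of $A$ at $\varepsilon\sqrt p$. Let $\Phi_\varepsilon(A)$ be $\mathrm{st}_\varepsilon(\tilde A)$ with its diagonal erased. Each step is 1-Lipschitz and preserves invariance. No step increases a row norm, since $\tilde A^2\preceq A^2$. Therefore
$$A-\Phi_\varepsilon(A)=U+M,\qquad |U|_\infty\le\varepsilon,\quad \|M\|\le\varepsilon\sqrt p+\max_i|A_i|_2. \tag{4.1}$$

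Let $A=A(X)$ be invariant and 1-Lipschitz. Suppose that $\mathbb E|A|_2^2\le\eta p^2$, with $\eta\ge1/p$. Each row norm is 1-Lipschitz and has second moment at most $\eta p$. Gaussian concentration gives
$$\mathbb E|A_i|_2^4\le C\eta^2p^2,\qquad \mathbb E\max_i|A_i|_2\le\sqrt{\eta p}+\sqrt{2\log p}. \tag{4.2}$$
We claim that
$$\mathbb E|\Phi_\varepsilon(A)|_2^2\le4C\varepsilon^{-4}\eta^2p^2. \tag{4.3}$$

Let $P$ be the spectral projector of $A$ for the eigenvalues of modulus at least $\varepsilon\sqrt p$, and put $Q=I-P$. Then $P_{ii}\le|A_i|_2^2/(\varepsilon^2p)$.

The eigenvalues belonging to $Q$ are strictly below the threshold in modulus. For $A'$ near $A$, the corresponding projector $Q'$ thus satisfies $\tilde A'Q'=0$ and $\|Q'-Q\|=O(\|A'-A\|)$. Consequently,
$$Q\tilde A'Q=(Q-Q')\tilde A'(Q-Q')=O(\|A'-A\|^2).$$
So, for almost every $X$, the derivative $\Delta$ of $\tilde A(X)$ in any unit direction satisfies $|\Delta|_2\le1$ and $\Delta=P\Delta+Q\Delta P$. This gives $|\Delta_{ij}|\le\sqrt{P_{ii}}+\sqrt{P_{jj}}$, and hence
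$$|\nabla\tilde A_{ij}|_2^2\le2(P_{ii}+P_{jj}).$$

The matrix $\Phi_\varepsilon(A)$ has mean zero, because it is invariant and has zero diagonal. Row $i$ of $\tilde A$ has at most $|A_i|_2^2/\varepsilon^2$ entries of modulus above $\varepsilon$. The Gaussian Poincaré inequality now yields
$$\mathbb E|\Phi_\varepsilon(A)|_2^2\le2\,\mathbb E\sum_{i,j}\mathbf 1\{|\tilde A_{ij}|>\varepsilon\}(P_{ii}+P_{jj})\le\frac4{\varepsilon^4p}\sum_i\mathbb E|A_i|_2^4,$$
which proves (4.3).

Choose $\eta_0\to0$ with $\eta_0\ge1/p$ and $\mathbb E|E|_2^2\le\eta_0p^2$. Starting from $E^{(0)}=E$, set
$$\varepsilon_l=\eta_l^{1/8},\qquad E^{(l+1)}=\Phi_{\varepsilon_l}(E^{(l)}),\qquad \eta_{l+1}=\max(\eta_l^{5/4},1/p).$$
For large $p$, induction with (4.3) gives
$$\mathbb E|E^{(l+1)}|_2^2\le4C\eta_l^{3/2}p^2\le\eta_{l+1}p^2.$$
Let $J$ be the first index with $\eta_J=1/p$. Then $J=O(\log\log p)$ and $\sum_{l\le J}\varepsilon_l\to0$. Moreover, $\mathbb E|E^{(J+1)}|_2^2\le4C\sqrt p$. Sum (4.1) over $l\le J$, use (4.2), and add $E^{(J+1)}$ to the part $M$. ∎

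## 5. The relaxation under the null hypothesis

In this section, we compute $W$ from the projection of $X$ onto the convex set $\{\|X\|\le2(\sqrt n+\sqrt p)\}$. This changes $W$ with probability at most $e^{-(n+p)/2}$. The new matrix still represents $L$, is invariant, and is $4(1+\sqrt{p/n})$-Lipschitz in $X$.

The last two equations of (2.1) give
$$b\chi=c\nu,\qquad \sigma^2-b^2\chi^2=c^2\alpha^2,\qquad ce_1=\kappa m. \tag{5.1}$$

### 5.1. An iteration

Start from $G_0=W$, and define
$$B_l=\frac{\mathrm{st}_t(G_l)-\alpha G_l}{\nu},\qquad R_l=aW+bB_l,$$
$$F_l=(R_l-\tau\sqrt p\,I)_+,\qquad G_{l+1}=\frac{F_l-m\sqrt p\,I-b\chi B_l}{c\alpha},$$
where the positive part is spectral. By Propositions 3.1 and 3.2 and (5.1), $G_l$ and $B_l$ represent unit vectors $g_l\in\mathcal G$ and $s_l\in\mathcal B$. The matrix $F_l$ represents
$$y_l=m\Omega+b\chi s_l+c\alpha g_{l+1}.$$

**Lemma 5.1.** *The distances $d_l=\|g_{l+1}-g_l\|$ tend to zero.*

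*Proof.* For a standard Gaussian pair with $\mathbb E(N-N')^2=d^2$, put
$$\Gamma(d)=\mathbb E\big[(\mathrm{st}_tN-\mathrm{st}_tN')(\mathrm{cl}_tN-\mathrm{cl}_tN')\big].$$
Both functions are nondecreasing, and both differences are nonzero with positive probability when $d>0$. Thus $\Gamma$ is continuous on $[0,2]$ and positive on $(0,2]$. Since $\mathbb E[(\mathrm{st}_tN-\mathrm{st}_tN')(N-N')]=\alpha d^2$, Proposition 3.1 gives
$$\nu^2\|s_{l+1}-s_l\|^2=\alpha(1-\alpha)d_l^2-\Gamma(d_l).$$

The positive part is the projection onto a convex cone, so
$$|F_{l+1}-F_l|_2^2\le\langle F_{l+1}-F_l,R_{l+1}-R_l\rangle.$$
In the limit, this becomes
$$c^2\alpha^2d_{l+1}^2\le b^2\chi(1-\chi)\|s_{l+1}-s_l\|^2.$$
Using $\chi=1-\alpha$ and $b\chi=c\nu$, we obtain
$$d_{l+1}^2\le d_l^2-\Gamma(d_l)/(\alpha\chi).$$
Hence $\sum_l\Gamma(d_l)<\infty$, and $d_l\to0$. ∎

### 5.2. Primal and dual solutions

**Proposition 5.1.** *Under $H_0$, $T\ge V-o_{\mathbf P}(1)$.*

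*Proof.* Since $xf(x)=f(x)^2+\tau f(x)$, we have
$$a\langle L,y_l\rangle=\int xf\,d\mu_b-b^2\chi=m(\tau+m)+\sigma^2-b^2\chi.$$
By (5.1) and $\alpha-e_2=te_1$,
$$\sigma^2-b^2\chi=\frac{c^2}{\chi}(e_2\chi-\nu^2)=\frac{c^2\alpha te_1}{\chi}=am\kappa z.$$
Thus $\langle L,y_l\rangle=mV$. The iteration also gives
$$F_l=m\sqrt p\,I+c\,\mathrm{st}_t(G_l)+c\alpha(G_{l+1}-G_l).$$

For fixed $l$, $F_l$ is $O(1)$-Lipschitz in $X$. The variables $p^{-3/2}\operatorname{Tr}F_l$, $p^{-2}|F_l|_1$ and $p^{-1}|W\pm F_l|_2$ therefore have variances tending to zero. It follows that $Z=F_l/\operatorname{Tr}F_l$ satisfies
$$\langle W,Z\rangle=(V+o_{\mathbf P}(1))\sqrt p,\qquad |Z|_1\le\big(\kappa+c\alpha d_l/m+o_{\mathbf P}(1)\big)\sqrt p.$$
Given $\varepsilon>0$, Lemma 5.1 lets us fix $l$ so that $(1-\varepsilon)Z+\varepsilon I/p$ is feasible with probability tending to one. Since $\operatorname{Tr}W/p=O_{\mathbf P}(1)$, the result follows. ∎

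**Proposition 5.2.** *Under $H_0$, there is a decomposition $W=U+M$ into symmetric matrices with*
$$|U|_\infty\le z+o_{\mathbf P}(1),\qquad \lambda_{\max}(M)\le(\zeta+o_{\mathbf P}(1))\sqrt p,\qquad \|M\|=O_{\mathbf P}(\sqrt p).$$

*Proof.* We have $\mathrm{cl}_t(G_l)=\chi G_l-\nu B_l$. With (5.1), this gives the identity
$$aW=\big(R_l-F_l+m\sqrt p\,I\big)+\frac{c\alpha}{\chi}\,\mathrm{cl}_t(G_l)+c\alpha(G_{l+1}-G_l).$$
The second term has entries bounded by $az$. The first has eigenvalues at most $a\zeta\sqrt p$. By Proposition 3.2, raising its eigenvalues to at least $-aC_0\sqrt p$ changes it by a sequence of seminorm zero, for a constant $C_0$ independent of $l$.

Consider the compact convex set
$$\mathcal C=\{U+M:\ |U|_\infty\le z,\ -C_0\sqrt p\,I\preceq M\preceq\zeta\sqrt p\,I\}$$
of symmetric matrices. Let $E=W-\Pi_{\mathcal C}(W)$ be the residual of the Euclidean projection onto it. We have shown that $[E]\le c\alpha d_l/a$ for every $l$, so $\mathbb E|E|_2^2=o(p^2)$.

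The residual of a convex projection is 1-Lipschitz in $W$. In particular, its Lipschitz constant does not depend on the number of iterations. It is also invariant, because $\mathcal C$ is. Proposition 4.1 applied to $E$ completes the proof. ∎

For feasible $Z$, we have $\langle W,Z\rangle\le k|U|_\infty+\lambda_{\max}(M)$. The two propositions thus prove part 1 of Theorem 2.1.

**Corollary 5.1.** *The function $V_\gamma$ is a concave increasing bijection from $(0,\infty)$ onto $(0,2+\sqrt\gamma)$.*

*Proof.* Each certificate of Proposition 5.2 is valid for every $k$. So $V_\gamma$ is an attained minimum of affine functions with positive slopes, hence concave and strictly increasing. It is bounded by $2+\sqrt\gamma$, the limit of $\lambda_{\max}(W)/\sqrt p$. The normalized projector onto the top $\lceil\varepsilon p\rceil$ eigenvectors has $\ell_1$ norm at most $\sqrt{p/\varepsilon}$, so this bound is approached as $\kappa\to\infty$.

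Finally, if $k/\sqrt p\to0$, choose $t'\to\infty$ with $kt'/\sqrt p\to0$. Proposition 4.1 applied to $\mathrm{st}_{t'}(W)$ gives $T\le o_{\mathbf P}(1)$. A diagonal argument then yields $V_\gamma(0+)=0$. ∎

## 6. Detection and recovery of a sparse component

Let $S$ be the support of $v$.

**Proposition 6.1.** *Under $H_1$ with $v$ flat, $T\ge V-o_{\mathbf P}(1)$. Moreover, $W=\theta\sqrt n\,vv^\top+U+M$, where $U_S=0$ and*
$$|U|_\infty\le z+o_{\mathbf P}(1),\qquad \lambda_{\max}(M)\le(\zeta+o_{\mathbf P}(1))\sqrt p,$$
$$|M|_\infty+|Mv|_\infty=O_{\mathbf P}(\log p),\qquad \|M_S\|=O_{\mathbf P}(\sqrt k\log p).$$

*Proof.* By symmetry, we may draw $v$ uniformly among flat vectors, independently of a null matrix $W^0$. Write $W^0=U^0+M^0$ as in Proposition 5.2. Multiplying the null observations by $I+\beta vv^\top$, where $\beta=\sqrt{1+\theta}-1=O(1)$, gives
$$W=W^0+\theta\sqrt n\,vv^\top+\Delta,$$
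$$\Delta=\beta(W^0vv^\top+vv^\top W^0)+\beta^2(v^\top W^0v)vv^\top.$$
Standard Wishart bounds give $|W^0|_\infty=O_{\mathbf P}(\sqrt{\log p})$, $\|W^0_S\|=O_{\mathbf P}(\sqrt k)$ and $\|W^0\|=O_{\mathbf P}(\sqrt p)$. Hoeffding's inequality for the signs of $v$ gives
$$|W^0v|_\infty+|U^0v|_\infty=O_{\mathbf P}(\log p).$$
Hence $|\Delta|_\infty=O_{\mathbf P}(\log p/\sqrt k)$. The first claim follows by evaluating the objective at a null maximizer.

Next, expand $\operatorname{Tr}(U^0_S)^4$ and average over $S$. Quadruples with a repeated index contribute $O_{\mathbf P}(k^3)$. The others contribute $O_{\mathbf P}(k^4/p)$, since $\operatorname{Tr}(U^0)^4=O_{\mathbf P}(p^3)$. Thus $\|U^0_S\|=O_{\mathbf P}(k^{3/4})$.

Let $U$ be $U^0+\Delta$ with its $S\times S$ block erased, and obtain $M$ by adding that block to $M^0$. The block has norm $o_{\mathbf P}(\sqrt p)$, and $M_S=(W^0+\Delta)_S$. All the stated bounds follow. ∎

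### 6.1. Hypothesis testing

*Proof of Theorem 2.1, parts 2 and 3.* For any $k$-sparse unit vector $v$, the matrix $vv^\top$ is feasible. The variable $nv^\top\hat\Sigma v/(1+\theta)$ is chi-squared with $n$ degrees of freedom. Hence $T\ge\lambda-o_{\mathbf P}(1)$ uniformly in $v$. With part 1, this proves part 3.

Now let $v$ be flat. Put $P=I-vv^\top$, and let $y$ be $Mv$ with its coordinates in $S$ erased. The matrix
$$U'=U+yv^\top+vy^\top+zk\,vv^\top$$
satisfies $|U'|_\infty\le z+o_{\mathbf P}(1)$, because only its last term is nonzero on $S\times S$. Up to an error of operator norm $O(\|M_S\|)$,
$$W=U'+(\theta\sqrt n-zk)vv^\top+PMP.$$
Writing $h=v^\top Zv$, we obtain, uniformly over feasible $Z$,
$$p^{-1/2}\langle W,Z\rangle\le\kappa z+(\lambda-\kappa z)h+\zeta(1-h)+o_{\mathbf P}(1)=(1-h)V+h\lambda+o_{\mathbf P}(1).$$
Since $T\ge\max(V,\lambda)-o_{\mathbf P}(1)$, part 2 follows. ∎

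### 6.2. Rank-one solutions

*Proof of Theorem 2.2.* For part 1, put $\xi=\theta\sqrt n-z'k$ and $A=M+\xi vv^\top$. Then $\xi/\sqrt p\to\lambda-\kappa z'>\zeta>0$. Let $x$ be a unit leading eigenvector of $A_S$, extended by zeros, with $x^\top v\ge0$ and eigenvalue $\xi'$. The Weyl and Davis–Kahan inequalities give
$$\xi'=\xi+o_{\mathbf P}(\sqrt p),\qquad |x-v|_2=O_{\mathbf P}(\log p/\sqrt k).$$
Therefore $|Mx|_\infty=O_{\mathbf P}(\log^2p)$. On $S$, we have $\xi'x=\xi(v^\top x)v+Mx$, and $\xi$ is of order $k$. So $|x-v|_\infty=o_{\mathbf P}(k^{-1/2})$, and $x$ has the signed support of $v$ with probability tending to one.

Let $y$ be $Mx$ with its coordinates in $S$ erased, and put $A'=A-yx^\top-xy^\top$. Then $A'x=\xi'x$. On unit vectors orthogonal to $x$, the quadratic form of $A'$ is at most
$$\lambda_{\max}(M)+\xi|x-v|_2^2\le(\zeta+o_{\mathbf P}(1))\sqrt p.$$
With probability tending to one, $\xi'$ is thus the simple top eigenvalue of $A'$. With probability tending to one, also,
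$$U'=W-A'=U+yx^\top+xy^\top+z'k\,vv^\top$$
satisfies $|U'|_\infty=z'$ and $\langle U',xx^\top\rangle=z'|xx^\top|_1$. For $Z\succeq0$ of trace one, it follows that
$$\langle W,Z\rangle-z'|Z|_1\le\langle A',Z\rangle\le\xi',$$
with equality throughout exactly when $Z=xx^\top$.

For part 2, suppose that $v^\top Zv>1-\varepsilon$. Then $|Z|_1\ge k\,v^\top Zv>(1-\varepsilon)k$, and $Z$ is within $2\sqrt\varepsilon$ of $vv^\top$ in trace norm. Since $\|W\|\le C\sqrt p$ with probability tending to one,
$$\langle W,Z\rangle\le\big(\lambda+2C\sqrt\varepsilon+o_{\mathbf P}(1)\big)\sqrt p.$$
Let $\hat Z$ maximize $\mathsf{SDP}_k$. The matrix $(1-2\varepsilon)\hat Z+2\varepsilon I/p$ has a smaller $\ell_1$ norm than $Z$, and its inner product with $W$ is $((1-2\varepsilon)V+o_{\mathbf P}(1))\sqrt p$. For small $\varepsilon$, it is better than $Z$ for every $\rho\ge0$. ∎

## 7. Numerical values and scope

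Suppose that $\gamma>0$ and that $\theta\in(0,\gamma+2\sqrt\gamma)$ is fixed. By Corollary 5.1, the transition occurs at the sparsity
$$k=V_\gamma^{-1}(\theta/\sqrt\gamma)\,\sqrt p .$$

When $\gamma=0$, the law $\mu_b$ is semicircular for every $b$, and the curve has an explicit parametrization. For $\tau\in(-2,2)$, compute $m$ and $\sigma$, put $\chi=\sigma^2+m^2+\tau m$, and choose $t$ so that $\alpha=1-\chi$. Then
$$\kappa=\frac{\sigma e_1}{m\sqrt{e_2}},\qquad V_0(\kappa)=\frac1m\sqrt{\chi^2-\sigma^2\Big(1-\frac{\alpha^2}{e_2}\Big)}.$$

| $\kappa$ | 0.28 | 0.73 | 1.00 | 2.00 |
|---|---|---|---|---|
| $V_0(\kappa)$ | 0.58 | 1.05 | 1.23 | 1.60 |

The curve crosses the ordinary PCA threshold $\lambda=1$ near $\kappa=0.67$. For denser flat components, the SDP value needs a stronger spike to move than the largest eigenvalue does.

The soft-thresholding certificate is far from exact. By Propositions 3.1 and 3.2, for $\gamma=0$ and fixed $t$, the bound it gives on $T$ is asymptotically at least $2\sqrt{e_2}+\kappa t$. At $\kappa=1$, the minimum over $t$ is about $1.76$, against the true value $1.23$. This corresponds to a factor of about two in sample size.

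Our results concern the leading order. For $\lambda<V$, they do not exclude tests that exploit the lower-order fluctuations of $T$, or estimators that extract information from the vanishing weight of $\hat Z$ on $v$.

## Appendix: A technical lemma

**Lemma A.1.** *For all $\gamma\ge0$ and $\kappa>0$, the system (2.1) has a solution with $t>0$, $0<b<1$ and $m>0$.*

*Proof.* The laws $\mu_b$, $0\le b\le1$, depend continuously on $b$ and have mean zero, variance one and uniformly bounded supports. None has an atom at its right endpoint. Put $q=\mu_b((\tau,\infty))$. Then
$$\sigma\le1,\qquad q^2\le\chi\le2q,\qquad q\ge\frac{m^2}{m^2+\sigma^2}. \tag{A.1}$$
Also, $q\to0$ uniformly in $b$ as $m\to0$. Otherwise, a limit point of $(b,\tau)$ would give a law $\mu_b$ with an atom at its right endpoint.

For fixed $b>0$, the ratio $(m^2+\sigma^2)/m^2$ has derivative in $\tau$ equal to
$$2\big(q(m^2+\sigma^2)-m^2\big)/m^3>0.$$
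It increases from $1$ to $\infty$ as $\tau$ goes from $-\infty$ to the right endpoint. The third equation of (2.1), namely $\sigma/m=\kappa\sqrt{e_2}/e_1$, therefore defines $\tau$ as a continuous function of $(t,b)$. With this choice, consider the continuous functions
$$\Psi_1=\alpha+\chi-1,\qquad \Psi_2=b^2\chi e_2(1-\alpha)-\nu^2\sigma^2 .$$

As $t\to0$, $\alpha\to1$, while (A.1) bounds $\chi$ away from zero. So $\Psi_1(t_0,b)>0$ for some $t_0>0$ and all $b$. As $t\to\infty$, we have $\sigma/m\ge\kappa/\sqrt\alpha\to\infty$. Hence $m$, $q$ and $\chi$ tend to zero uniformly, and $\Psi_1(t_1,b)<0$ for some $t_1>t_0$ and all $b$.

For $t\in[t_0,t_1]$, (A.1) bounds $q$ away from zero, and so $m$ and $\sigma$ are bounded away from zero too. Thus $\Psi_2(t,b_0)<0$ on this interval for a small $b_0>0$.

At $b=1$, free integration by parts gives $\chi=\int xf\,d\mu_1$. This is at least $\sigma^2$, because $f(x)$ and $x-f(x)$ are both nondecreasing. Therefore
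$$\Psi_2(t,1)\ge\chi\big(e_2(1-\alpha)-\nu^2\big)=\chi\alpha te_1>0.$$
The Poincaré–Miranda theorem gives a common zero of $\Psi_1$ and $\Psi_2$ in the interior of $[t_0,t_1]\times[b_0,1]$. It solves (2.1). ∎

## References

- Ahn, K., Medarametla, D. and Potechin, A. (2020). Graph matrices: norm bounds and applications. arXiv:1604.03423.
- Amini, A. A. and Wainwright, M. J. (2009). High-dimensional analysis of semidefinite relaxations for sparse principal components. *Ann. Statist.* **37**.
- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**.
- Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* **97**.
- Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* **41**.
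- Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* **46**.
- Chan, S. O., Papailiopoulos, D. and Rubinstein, A. (2016). On the approximability of sparse PCA. *COLT*. arXiv:1507.05950.
- Cheng, X. and Singer, A. (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* **2**.
- Cifuentes, D. and Li, Z. (2026). Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215.
- d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. R. G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Rev.* **49**.
- Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.* **17**.
- d'Orsi, T., Kothari, P. K., Novikov, G. and Steurer, D. (2020). Sparse PCA: algorithms, adversarial perturbations and certificates. *FOCS*.
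- Fan, Z. and Montanari, A. (2019). The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* **173**.
- Feige, U. and Grinberg, V. (2025). Upper bounds on the theta function of random graphs. Preprint.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.
- Jones, C. and Pesenti, L. (2025). Fourier analysis of iterative algorithms. *ICALP*.
- Krauthgamer, R., Nadler, B. and Vilenchik, D. (2015). Do semidefinite relaxations solve sparse PCA up to the information limit? *Ann. Statist.* **43**.
- Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access* **5**.
- Ma, T. and Wigderson, A. (2015). Sum-of-squares lower bounds for sparse PCA. *NIPS*.
- Male, C. (2020). Traffic distributions and independence. *Mem. Amer. Math. Soc.* **267**.
- Montanari, A. and Sen, S. (2016). Semidefinite programs on sparse random graphs and their application to community detection. *STOC*.
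- Potechin, A. and Rajendran, G. (2020). Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253.
- Rangan, S., Schniter, P. and Fletcher, A. K. (2019). Vector approximate message passing. *IEEE Trans. Inform. Theory* **65**.
- Voiculescu, D. V., Dykema, K. J. and Nica, A. (1992). *Free Random Variables*. Amer. Math. Soc.
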